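# Private Multinomial Random Forest: Consistency and Privacy-Preservation at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The multinomial random forest (MRF) of Li et al. was designed to be accurate, consistent and differentially private, but its consistency and privacy theorems need incompatible parameters. We construct a multinomial forest that has all three properties at once. It is $(\epsilon,\delta)$-differentially private on every dataset and consistent for every distribution on the unit cube. At a nondegenerate point where the class probability depends on $s$ of the $D$ features and has smoothness $\beta\in(1,2]$, its error is
$$n^{-\beta/(2\beta+s)}+(n\epsilon)^{-\beta/(\beta+s)}$$
up to logarithmic factors. We prove that no private algorithm has a better rate. The forest is not told $s$, $\beta$ or the relevant features, and $D$ may be polynomial in $n$. The optimal rate is also attained under pure privacy when $\epsilon\ge n^{-1/(2\beta+s)}$. Order statistics of the trees give asymptotically exact confidence intervals without sample splitting. Finally, we show that removing the score normalization of the MRF from the choice of split values costs a power of $n$.

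## 1 Introduction

Random forests [1] are a standard method for tabular data, including sensitive data. One would like a forest that learns its splits from the labels, converges to the optimal predictor, and protects each training record. Li et al. [2] proposed the MRF for this purpose. It draws split features and split values from softmax distributions of normalized impurity decreases, and draws leaf labels from a third softmax. Each draw is an exponential mechanism, so the same randomness can serve both consistency and privacy.

Their two guarantees do not hold together. Consistency is proved when the label parameter $B_3$ tends to infinity, while privacy for $t$ trees requires $B_3=\epsilon/t$. With two classes, each private vote then has bias at most $\epsilon/(8t)$. By Pinsker's inequality, the $t$ votes are within total variation $\epsilon/\sqrt{32t}$ of fair coins, whatever the sample size. The privacy proof also treats the candidate thresholds and the stopping rule as fixed, although both depend on the data.

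Behind this lies a general difficulty. A forest needs many trees to improve on one, and each added tree takes privacy budget from the others. Can a private forest still obtain the full benefit of averaging?

We show that it can. With $t$ trees, each tree must tolerate about $\sqrt t$ times more noise. We therefore split a node only while its best score exceeds its noise level by a factor of about $\sqrt t$. If the leaves have width $H$, each tree errs by about $H$. Because the scores are normalized, even the top splits stay random, and this makes the error almost symmetric. The median of the trees then errs by about $H/\sqrt t+H^\beta$. For the best $t$, this is the private minimax rate.

Our contributions are as follows. **1)** We define the private multinomial random forest (PMRF) and prove privacy and universal consistency with the same parameters. **2)** We prove that it attains the optimal private pointwise rate, adaptively in sparsity and smoothness, and that it yields confidence intervals. **3)** We prove that without normalization of the split-value scores, the gain over the single-tree rate disappears.

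## 2 Related Work

### 2.1 Consistent Random Forests

Consistent variants of Breiman's forest include those of [2, 3, 4]. Arlot and Genuer [5] showed that averaging can cancel the first-order bias of trees, and Mourtada et al. [6] used this effect to obtain minimax rates for $\beta\le2$. Their partitions ignore the labels and so do not select features. In contrast, a single honest tree has error of order at least $n^{-1/(2+s)}$, even for linear functions [7].

For label-dependent splits, Chi et al. [8] obtain rates under a sufficient impurity decrease condition. Minimax results are known for balanced splits with polynomial fits in the leaves [9], for constrained CART rules over Lipschitz functions [10], and over spectral source classes [11]. Xu, Cai and Tan [12] study how the stopping rule governs the spatial adaptation of CART. Our rule is a randomized relative of stopping at a minimum impurity decrease. Bakshi and Panigrahi [13] use exponential-mechanism splits for inference on a fitted tree. None of these works gives an error rate under differential privacy.

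### 2.2 Privacy-Preservation

**Definition 1** (Differential privacy [14]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets that differ by replacing one record. The case $\delta=0$ is called pure privacy.

Friedman and Schuster [15] selected splits with the exponential mechanism of [16]. The survey [17] discusses how many trees a private forest should have. Boosting-type guarantees for private trees appear in [18, 19]. Lebeda et al. [20] combine random splits with private pruning, argue against linear composition across trees, and report errors in many earlier privacy analyses.

Outside forests, private universally consistent rules are known [21]. Private minimax rates of the form above are attained by wavelet and kernel estimators that do not select features [22, 23]. We know of no earlier private forest with a minimax guarantee.

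## 3 Private Multinomial Random Forests

### 3.1 Parameters and Root Partition

The dataset consists of $n\ge3$ records $(X_i,Y_i)\in[0,1]^D\times[0,1]$. In statistical statements they are i.i.d., $\mu$ is the law of $X$, and $\eta(x)=\mathbb E[Y\mid X=x]$. For binary labels, $\eta$ is the class probability.

Given $0<\epsilon\le1$ and $0\le\delta<1$, set
$$\Lambda=\lceil10+\ln(nD/\delta)\rceil,\qquad B_1=\Lambda^2,\qquad \mathcal T=\{16\Lambda^22^i:\ 0\le i\le\tfrac12\log_2n\},$$
where $i$ is an integer and $\delta$ is omitted from $\Lambda$ when it is zero. Then $\Lambda\ge12$ and $|\mathcal T|\le\Lambda$. Fix any $B_2\in[0,10]$.

For each $t\in\mathcal T$ we grow a group of $t$ trees, with parameters
$$\tau=\Lambda^5\sqrt t,\qquad \lambda_0=\begin{cases}\max\{\tau^2,\tau/\epsilon\},&\delta>0,\\ \tau^2/\epsilon,&\delta=0,\end{cases}\qquad \lambda(N)=\sqrt{\tau^2N+\lambda_0^2}.$$

All trees are independent given the data. Each uses the whole dataset for both its structure and its leaves. Each starts from the partition of $[0,1]^D$ into cubes of side $1/g$, called **root cells**, where $g=\lfloor(\ln n)^{1/D}\rfloor$. When $D>\log_2\ln n$, the only root cell is the whole cube.

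### 3.2 Tree Construction

A node is a box $A$. If its volume is at most the **cap** $\Lambda\lambda_0/n$, it is a leaf. Otherwise, let $N$ be the number of its records and $\bar Y$ their mean label. Let $V_j$ be the middle half of its $j$-th side. For $v\in V_j$, define
$$G(j,v)=\Big|\sum_{X_i\in A}(Y_i-\bar Y)\,\mathbb I\{X_{ij}\le v\}\Big|,\qquad G_j=\sup_{v\in V_j}G(j,v).$$
Empty sums are zero. For binary labels, the Gini decrease equals $2G(j,v)^2/(N_lN_r)$, where $N_l,N_r$ are the sizes of the children.

We add one candidate, "stop", with score $G_0=\lambda(N)$. All scores are normalized by $R=\max_{0\le j\le D}G_j$.

**Split feature selection.** Draw $j\in\{0,\dots,D\}$ with probability proportional to $\exp(B_1G_j/(2R))$. If $j=0$, the node is a leaf.

**Split value selection.** If $j\ge1$, draw $v\in V_j$ with density proportional to $\exp(B_2G(j,v)/(2R))$. Split the node there and recurse.

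**Leaf value selection.** Each leaf stores a value $Z\in[-1,2]$, drawn with density proportional to $\exp(-q(z)/\lambda(N))$, where $q(z)=|\sum_{X_i\in A}(Y_i-z)|$.

A child has between $1/4$ and $3/4$ of its parent's volume. Hence a tree is built in at most $4\Lambda$ rounds: one for each level and one for the leaf values. The whole forest takes $n^{3/2}D\Lambda^{O(1)}$ operations in exact real arithmetic.

### 3.3 Prediction

For a query $x$, let $Z_{(1)}\le\dots\le Z_{(t)}$ be the predictions of the group of size $t$. Define
$$J_t=\big[Z_{(\lceil t/2-\Lambda\sqrt t\rceil)},\ Z_{(\lceil t/2+\Lambda\sqrt t\rceil)}\big].$$
A number lies outside $J_t$ when a clear majority of the group votes that $\eta(x)$ is on one side of it.

Intersect the intervals $J_t$ in increasing order of $t$, and stop just before the intersection becomes empty. The estimate $\hat\eta(x)$ is the midpoint of the last nonempty intersection, and the predicted class is $\mathbb I\{\hat\eta(x)>1/2\}$. This selection rule is Goldenshluger and Nemirovski's form of Lepski's method [24].

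## 4 Consistency and Privacy-Preservation Theorems

All proofs are in the Appendix.

### 4.1 Consistency

#### 4.1.1 Preliminaries

The **branch** of $x$ is the sequence of draws leading to its leaf. Write $\eta_A=\mathbb E[Y\mid X\in A]$ and
$$\Gamma(A,j,v)=\big|\operatorname{Cov}(Y,\mathbb I\{X_j\le v\}\mid X\in A)\big|,\qquad\Gamma_j(A)=\sup_{v\in V_j}\Gamma(A,j,v).$$
A **population tree** is grown as in Section 3.2, but with
$$N=n\mu(A),\qquad G(j,v)=N\,\Gamma(A,j,v),\qquad q(z)=N|\eta_A-z|.$$
It does not depend on the data.

In asymptotic statements we assume, for a constant $K\ge1$, that
$$D\le n^K,\qquad \epsilon\ge n^{-1+1/K},\qquad \delta=0\ \text{ or }\ \delta\ge n^{-K}.\tag{1}$$
In particular, $\Lambda=O(\ln n)$.

#### 4.1.2 Outline of the Consistency Proof

There are two steps. The normalized scores are stable under small changes of the node statistics. As a result, trees that share one dataset behave at any given point like independent population trees.

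**Lemma 1.** *Let $(N,G,q)$ and $(N',G',q')$ be two collections of nonnegative statistics for one box, with $q\le2N$ and $q'\le2N'$. Suppose that they differ by at most $\Delta$ in every entry. Then the normalized scores $G_j/R$ and $G(j,v)/R$ differ by at most $2\Delta/\lambda(N)$, and $|q/\lambda(N)-q'/\lambda(N')|\le3\Delta/\lambda(N)$.*

**Lemma 2.** *Fix any distribution and any $x$. Let $P_t$ be the joint law of the branch of $x$ and its leaf value in a population tree. Let $\hat P_t$ be the corresponding law for an actual tree, given the data. There is an absolute constant $C$ such that, with probability at least $1-n^{-2}$,*
$$\mathrm{KL}(P_t\,\|\,\hat P_t)\le \frac{C}{\Lambda^4t}\qquad\text{for all }t\in\mathcal T.$$

Lemma 2 is a pointwise form of perfect generalization in the sense of Cummings et al. [25]. It takes the place of the data partition in [2].

**Theorem 1.** *Fix $D$ and assume (1). For every distribution of $(X,Y)$, we have $\mathbb E|\hat\eta(X)-\eta(X)|\to0$. For binary labels, the error probability of the PMRF converges to the Bayes risk.*

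### 4.2 Optimal Rate

Let $Q$ be the root cell of $x$. Given a set $S$ of features, write points as $(y,w)$, where $y$ collects the coordinates in $S$. The sides of a box $A$ along $S$ are its **relevant sides**, and $\ell(A)$ is the length of the longest.

**Definition 2.** Let $s\ge1$ and $\beta\in(1,2]$. The point $x$ is **$(s,\beta,K)$-regular** if there is a set $S$ of $s$ features with the following properties.

- **(R1)** For $j\in S$, the coordinate $x_j$ is at least $\Lambda^{-3}$ from both ends of the $j$-th side of $Q$.
- **(R2)** On $Q$, $\mu$ has a density $p$ with respect to $dy\otimes\nu(dw)$, for a measure $\nu$ on $Q_{S^c}$ of total mass $\omega\in[1/\Lambda,1]$. Moreover $1/K\le p\le K$, and $p$ is $K$-Lipschitz in $y$.
- **(R3)** On $Q$, $\eta$ depends only on $y$, with $\|\nabla\eta\|\le K$ and $\|\nabla\eta(y)-\nabla\eta(y')\|\le K\|y-y'\|^{\beta-1}$.
- **(R4)** Every box $A=A_S\times Q_{S^c}$ with $x\in A\subseteq Q$ satisfies $\max_{j\in S}\Gamma_j(A)\ge\max_{j\notin S}\Gamma_j(A)+\ell(A)/K$. An empty maximum is zero.

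Condition (R4) is a local relative of sufficient impurity decrease [8]. Section 5.1 shows that, for fixed $D$, it follows from nonzero relevant partial derivatives at $x$.

From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $(s,\beta,K)$. We assume (1), and that $n$ is large in terms of $(s,\beta,K)$.

The leaf width is determined by the function
$$\psi(L)=\frac{n\omega L^{s+1}}{\lambda(n\omega L^s)}.$$
Since $\psi(L)/L$ is increasing, there is a unique $H_t$ with $\psi(H_t)=1$.

**Lemma 3.** *Let $x$ be regular and $H=H_t\le\Lambda^{-4}$. With probability at least $1-1/n$, the population branch of $x$ has the following properties.*

1. *It splits only features in $S$, and it ends by drawing "stop".*
2. *In each of its boxes, the relevant sides are comparable and at least $cH$, and the volume exceeds twice the cap.*
3. *Its leaf satisfies $\ell\le CH$ and $\lambda(N)/N\asymp H$.*

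**Lemma 4.** *Under the same assumptions, the distribution function $F_t$ of the population prediction at $x$ satisfies*
$$|F_t(\eta(x))-1/2|\le C\Lambda^6H_t^{\beta-1}.$$

Lemma 4 is the main step. We translate all thresholds of a branch so that its leaf becomes its own mirror image about $x$. This reverses the first-order error. Because the scores are normalized, it barely changes the probability of the branch.

To state the main result, define
$$h=\begin{cases}\max\{n^{-1/(2\beta+s)},\ (n\epsilon)^{-1/(\beta+s)}\},&\delta>0,\\ \max\{n^{-1/(2\beta+s)},\ (n\epsilon)^{-1/(2\beta+s-1)}\},&\delta=0.\end{cases}$$
Let $t^*$ be the largest $t\in\mathcal T$ with $t\le\Lambda^{-14}h^{2-2\beta}$. The estimate $\hat\eta$ uses neither $h$ nor $t^*$.

**Theorem 2.** *Let $x$ be $(s,\beta,K)$-regular.*

*(a) With probability at least $1-2n^{-2}$,*
$$|\hat\eta(x)-\eta(x)|\le C\Lambda^8h^\beta.$$

*(b) Fix $\alpha\in(0,1)$, and let $t\in\mathcal T$ with $t\le t^*$. Let $k$ be the largest integer with $\Pr[\mathrm{Bin}(t,1/2)<k]\le\alpha/2$. For $n$ large also in terms of $\alpha$,*
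$$\Pr\big[Z_{(k)}\le\eta(x)\le Z_{(t+1-k)}\big]=1-\alpha+O(1/\Lambda).$$
*For $t=t^*$, this interval has length at most $C\Lambda^8h^\beta$ with probability at least $1-2n^{-2}$.*

Deriving confidence intervals from a small median bias follows Kuchibhotla et al. [26], who use disjoint subsamples. Here all trees use the same records.

**Theorem 3.** *Let $K\ge64s$, $D\ge s$ and $\delta\le\epsilon$, and let $x$ satisfy (R1) for a set $S$ of size $s$. For every $(\epsilon,\delta)$-differentially private estimator of $\eta(x)$, there is a distribution with binary labels, for which $x$ is $(s,\beta,K)$-regular, such that with probability at least $1/4$ the error is at least*
$$c\big(n^{-\beta/(2\beta+s)}+(n\epsilon)^{-\beta/(\beta+s)}\big).$$
*This holds even if the estimator knows $S$ and $\beta$.*

Thus the PMRF is minimax optimal, up to logarithmic factors, when $0<\delta\le\epsilon$. It is also optimal when $\delta=0$ and $\epsilon\ge n^{-1/(2\beta+s)}$, which covers every fixed $\epsilon$.

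### 4.3 Privacy-Preservation

We use two standard composition results [14, 27].

**Property 1.** An adaptive composition of mechanisms with pure privacy parameters $\epsilon_i$ is $(\sum_i\epsilon_i,0)$-differentially private.

**Property 2.** With $\rho=\frac12\sum_i\epsilon_i^2$, the same composition is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.

**Theorem 4.** *For all $n\ge3$ and $D\ge1$, releasing the entire PMRF, including all split features, thresholds and leaf values, is $(\epsilon,\delta)$-differentially private.*

Predictions and confidence intervals are functions of the released forest, so they have no further privacy cost.

## 5 Examples

### 5.1 Regular Points

**Proposition 1.** *(a) Let $X$ be uniform, in any dimension. If $\eta$ satisfies (R3) on the whole cube and $|\partial_j\eta|\ge8/K$ for $j\in S$, then every $x$ satisfying (R1) is regular.*

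*(b) Fix $D$. Suppose that, near $x$, $X$ has a positive Lipschitz density and $\eta$ depends only on the features in $S$, with a $(\beta-1)$-Hölder gradient. If $\partial_j\eta(x)\ne0$ for all $j\in S$, then (R2)–(R4) hold for some $K$ and all large $n$. Condition (R1) holds for all large $n$ at almost every $x$.*

For example, let $\eta$ be any nonconstant analytic function, and let the density be positive and Lipschitz. Then Theorem 2 applies at almost every point, with $\beta=2$ and $s$ the number of variables on which $\eta$ depends. This includes pure interactions such as $\frac12+(x_1-\frac12)(x_2-\frac12)$.

### 5.2 The Effect of Normalization

In large nodes, normalization makes the split value far more random than privacy requires. The natural alternative is to draw it with density proportional to
$$\exp\big(B_1G(j,v)/(2\lambda(N))\big).\tag{2}$$
This has the same privacy cost up to a constant factor and gives nearly greedy splits. It makes the forest polynomially worse.

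**Proposition 2.** *Let $X$ be uniform, $g=1$, $s\ge3$, and $\eta(x)=\frac14+\frac1{2s}\sum_{j\in S}x_j$. Draw split values by (2). For every $t\in\mathcal T$ with $H_t\le\Lambda^{-4}$, any estimate $\tilde\eta(x)$ computed from the $t$ predictions at $x$ alone satisfies*
$$\mathbb E|\tilde\eta(X)-\eta(X)|\ge c\big(n^{-1/(2+s)}+(n\epsilon)^{-1/(1+s)}\big).$$

## 6 Conclusion

A multinomial forest can be private, universally consistent and minimax optimal at the same time. Dividing the budget among many trees does not harm the rate, and the normalization of Li et al. lets their first-order errors cancel.

The result has limits. It concerns a modification of the MRF. The rate is pointwise at regular points, and is not uniform over a whole Hölder ball. Under pure privacy with $\epsilon<n^{-1/(2\beta+s)}$, our upper and lower bounds differ. The logarithmic factors were chosen for short proofs and are too large for practice, and we make no empirical claim.

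## 7 Broader Impact

The privacy guarantee holds for every dataset and sample size, but it assumes exact sampling. A finite-precision implementation needs its own analysis before it is used on sensitive data.

---

# Appendix

## A Omitted Proofs

We repeatedly use the following fact. Let $P$ and $P'$ have densities proportional to $e^U$ and $e^{U+W}$, with $|W|\le d$. Then
$$\Big|\ln\frac{dP}{dP'}\Big|\le2d,\qquad \mathrm{KL}(P\|P')=\ln\mathbb E_Pe^{W}-\mathbb E_PW\le\frac{d^2}2.\tag{3}$$
The last inequality is Hoeffding's lemma.

### A.1 The Proof of Lemma 1

Write $\lambda=\lambda(N)$ and $\lambda'=\lambda(N')$. Both are at least $\tau^2$, so
$$|\lambda-\lambda'|=\frac{\tau^2|N-N'|}{\lambda+\lambda'}\le\Delta.$$
Hence every score, and also $R$, changes by at most $\Delta$. For corresponding scores $a\le R$ and $a'\le R'$,
$$\Big|\frac{a'}{R'}-\frac aR\Big|\le\frac{|a'-a|+|R'-R|}{R}.\tag{4}$$
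Since $R\ge\lambda$, the first claim follows. For the second, use $q'\le2N'$ and $\tau^2N'\le\lambda'^2$:
$$\Big|\frac{q'}{\lambda'}-\frac q\lambda\Big|\le\frac\Delta\lambda+\frac{q'|\lambda-\lambda'|}{\lambda\lambda'}\le\frac\Delta\lambda+\frac{2N'\tau^2\Delta}{\lambda\lambda'^2}\le\frac{3\Delta}\lambda.\qquad\blacksquare$$

### A.2 The Proof of Lemma 2

Fix a box $A$. Let $N=n\mu(A)$, and let $\hat N$ be its sample count. Let $\Delta_A$ be the largest difference between its sample and population statistics. We claim that, with probability at least $1-e^{-10\Lambda}$,
$$\Delta_A\le C\sqrt{\Lambda(N+\Lambda)}\le C\sqrt\Lambda\,\lambda(N)/\tau.\tag{5}$$

Bernstein's inequality gives the first bound for $\hat N$ and for $\sum_{X_i\in A}Y_i$, and hence for $q$.

Given $\hat N$, the records in $A$ are i.i.d. On them, the functions $(Y-\eta_A)\mathbb I\{X_j\le v\}$ take at most $D(\hat N+1)$ distinct vectors of values. By symmetrization, the finite-class maximal inequality and the bounded differences inequality, all their sums are within $C\sqrt{\hat N\Lambda}$ of their means, except with probability $e^{-11\Lambda}$. Replacing $\eta_A$ by $\bar Y$ changes a sum by at most $|\sum_{X_i\in A}(Y_i-\eta_A)|$, which is the case $v=1$. Replacing $\hat N$ by $N$ in a mean costs at most $|\hat N-N|$. This proves the first inequality in (5). The second holds because $\lambda(N)^2\ge\tau^2(N+\tau^2)$.

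Call $A$ bad if (5) fails. At a box that is not bad, Lemma 1 and (3) bound the divergence of each draw by $CB_1^2\Lambda/\tau^2$. At a bad box, all exponents are bounded by $\Lambda^2+2n$, so the divergence is at most $Ce^\Lambda$.

The population branch is independent of the data and visits at most $4\Lambda$ boxes. Let $\xi_t$ be its expected number of bad boxes given the data. Then $\mathbb E\xi_t\le4\Lambda e^{-10\Lambda}$. By Markov's inequality, $\xi_t\le e^{-5\Lambda}$ for all $t\in\mathcal T$, except with probability $4\Lambda^2e^{-5\Lambda}\le n^{-2}$. On this event, the chain rule gives
$$\mathrm{KL}(P_t\|\hat P_t)\le C\Lambda^6/\tau^2+Ce^{-4\Lambda}\le C/(\Lambda^4t),$$
where we used $t\le16\Lambda^2e^{\Lambda/2}$. ∎

### A.3 The Proof of Theorem 1

Take $t=16\Lambda^2$. By (1), the cap is smaller than the volume of a root cell for large $n$. Every leaf then has volume at least a quarter of the cap, so a tree has $m\le4n/(\Lambda\lambda_0)$ leaves.

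In a population leaf $A$ with $N=n\mu(A)>0$, the value $Z$ is a truncated Laplace variable with center $\eta_A$ and scale $\lambda(N)/N$. Thus $\mathbb E|Z-\eta_A|\le\lambda(N)/N$. Write $A(X)$ for the leaf containing $X$. Given the partition, the Cauchy–Schwarz inequality and $\lambda_0\ge\tau^2$ yield
$$\mathbb E|Z(X)-\eta_{A(X)}|\le\frac1n\sum_A\lambda(n\mu(A))\le\tau\sqrt{\frac mn}+\frac{m\lambda_0}n\le\frac2{\sqrt\Lambda}+\frac4\Lambda.$$

The leaves refine the root cells. Therefore $\|\eta_{A(\cdot)}-\eta\|_{L^2(\mu)}$ is at most the distance from $\eta$ to the functions that are constant on root cells. This distance tends to zero, because $g\to\infty$ and continuous functions are dense in $L^2(\mu)$.

So $\mathbb E|Z(X)-\eta(X)|\to0$ for a population tree. By Lemma 2 and Pinsker's inequality, the same holds for an actual tree.

Finally, $\hat\eta(x)$ lies in $J_t$, which for this $t$ is the interquartile interval. Hence
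$$|\hat\eta(x)-\eta(x)|\le\frac4t\sum_{i=1}^t|Z_{(i)}-\eta(x)|.$$
This proves the first claim. The excess error probability of the plug-in classifier is at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|$. ∎

### A.4 The Proof of Lemma 3

Consider a box as in (R4), with side lengths $L_j$ and $\ell=\ell(A)$. By (R3), $\Gamma_j\le C\ell$ for every $j$. For $j\in S$, conditions (R2) and (R3) make $\mathbb E[Y\mid X\in A,X_j=v]$ a $C$-Lipschitz function of $v$, so $\Gamma_j\le CL_j$.

Together with (R4), this shows that $\max_j\Gamma_j\asymp\ell$. It also gives a constant $\kappa\in(0,1/2]$ such that $G_j<(1-\kappa)R$ for every feature $j\notin S$.

Call a draw **typical** if the chosen candidate has $G_j\ge(1-\kappa)R$. A draw is atypical with probability at most $(D+1)e^{-\kappa\Lambda^2/2}$. So, with probability at least $1-1/n$, all draws on the branch are typical. We then call the branch typical.

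A typical split uses a feature $j\in S$ with $\Gamma_j\ge c\ell$, and hence $L_j\ge c\ell$. It keeps at least a quarter of that side. The root cell is a cube, so the relevant sides remain comparable along the branch. Consequently,
$$N\asymp n\omega\ell^s,\qquad \max_{j\ge1}G_j/\lambda(N)\asymp\psi(\ell).\tag{6}$$

We have $\psi(\ell)\le\ell/H$ for $\ell\le H$, and $\psi(\ell)\ge\ell/H$ for $\ell\ge H$. So a typical split requires $\ell\ge cH$, and a typical stop requires $\ell\le CH$. Since the root has side $1/g\ge H$, all relevant sides on the branch are at least $cH$.

The equation $\psi(H)=1$ gives $nH^{s+1}\ge\lambda_0$. As $g^D\le\Lambda$, every box on the branch has volume at least
$$cH^s/\Lambda\ge c\lambda_0/(nH\Lambda)\ge c\Lambda^3\lambda_0/n.$$
This exceeds twice the cap for large $n$. The branch therefore ends with a typical stop, and its leaf has $\ell\asymp H$. By (6) and $\psi(H)=1$, the leaf also has $\lambda(N)/N\asymp H$. ∎

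### A.5 The Proof of Lemma 4

Put $H=H_t$ and $\gamma=\Lambda^3H^{\beta-1}$. We may assume that $\Lambda^3\gamma\le1$. Since $nH^{s+1}\ge1$, we also have $1/n\le\gamma$.

**Step 1: the reflection.** The type of a branch records its split features and the side of each threshold on which $x$ lies. A branch of a given type is a vector $b$ of thresholds. Let $\pi(b)$ be the density of the population branch with respect to counting measure on types and Lebesgue measure on thresholds. Set $\pi=0$ at infeasible vectors.

Consider the types that use only features in $S$ and have thresholds on both sides of $x_j$ for every $j\in S$. Every typical branch has such a type, by (R1) and because $CH<\Lambda^{-3}$.

For such a type, let $a_j$ and $a_j'$ be the last lower and upper thresholds on feature $j$. They are the ends of the $j$-th side of the leaf. Define $Tb$ by adding
$$z_j=2x_j-a_j-a_j'$$
to every threshold on feature $j$, for each $j\in S$. The new leaf has sides $[2x_j-a_j',\,2x_j-a_j]$, so it is the mirror image of the old leaf about $x_S$. Each threshold stays on its side of $x$.

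On each type, $T$ is an affine involution, so it preserves Lebesgue measure. Hence the measure with density
$$\pi_0=\min\{\pi,\pi\circ T\}$$
is invariant under $T$. We set $\pi_0=0$ on all other types.

**Step 2: feasibility.** Let $b$ be typical, so that $|z_j|\le CH$. Let $A$ be one of its boxes, and let $A'$ be the corresponding box of $Tb$. A relevant side of $A$ is of one of two kinds.

- Both ends are thresholds. The side is translated, and a threshold drawn in it keeps its relative position.
- At least one end is on the boundary of $Q$. By (R1), the side has length at least $\Lambda^{-3}$. Its length changes by a factor $1+O(\Lambda^3H)$, and the relative position of a threshold changes by $O(\Lambda^3H)$.

Call $b$ **safe** if it is typical and every threshold has relative position at least $C\Lambda^3H$ from both $1/4$ and $3/4$, for a large enough $C$. If $b$ is safe, all thresholds of $Tb$ lie in the middle halves of their sides. By Lemma 3, the boxes of $Tb$ also stay above the cap, so $Tb$ is feasible.

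Given the past, each relative position has density at most $2e^{B_2/2}$. Therefore
$$\pi(\text{not safe})\le1/n+C\Lambda^4H\le C\Lambda\gamma.$$

**Step 3: comparison of densities.** Let $b$ be safe. Let $\Phi:A\to A'$ be the increasing affine bijection in each relevant coordinate, and the identity in the others. It moves points by $O(H)$, and its derivative is $I+O(\Lambda^3H)$.

By (R3), $\|\nabla(\eta\circ\Phi-\eta)\|\le C\gamma$. So $\eta\circ\Phi-\eta$ has oscillation $O(\gamma\ell)$ on $A$, where $\ell=\ell(A)$. By (R2), the conditional law on $A'$, pulled back by $\Phi$, has density $1+O(H)$ with respect to the conditional law on $A$. Since $\eta$ has oscillation $O(\ell)$ on $A$, we obtain
$$\Gamma(A',j,\Phi_j(v))=\Gamma(A,j,v)+O(\gamma\ell)\tag{7}$$
for every feature $j$, relevant or not, and every $v\in V_j$.

The threshold actually used in $Tb$ is $v+z_j$. By Step 2, its relative position differs from that of $\Phi_j(v)$ by $O(\gamma)$. The strip between them has conditional probability $O(\gamma)$, so (7) also holds with $v+z_j$ in place of $\Phi_j(v)$.

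Both $N$ and $\lambda(N)$ change by factors $1+O(\gamma)$. By (R4), $R\ge N\ell/K$. Hence all scores change by $O(\gamma R)$, and by (4) all normalized scores change by $O(\gamma)$.

By (3), the probability of each chosen candidate, including the final stop, changes by a factor $e^{O(B_1\gamma)}$. Each threshold density changes by a factor $e^{O(\gamma)}$, including the change in the length of $V_j$. There are at most $4\Lambda$ boxes, so $\pi(Tb)\ge(1-C\Lambda^3\gamma)\pi(b)$. With Step 2, this gives
$$\pi_0(\text{safe})\ge1-C\Lambda^3\gamma.\tag{8}$$

**Step 4: cancellation.** Let $f(b)=\Pr[Z\le\eta(x)\mid b]-1/2$. Let $b$ be safe, with leaf $A$ and mirror leaf $A'$. Let $\bar y$ be the center of $A_S$, and put $u=\nabla\eta(x)\cdot(\bar y-x_S)=O(H)$.

On either leaf, the density of $X_S$ is constant up to a factor $1+O(H)$. Taylor expansion therefore gives
$$\eta_A=\eta(x)+u+O(H^\beta),\qquad\eta_{A'}=\eta(x)-u+O(H^\beta).$$

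The two leaf values are truncated Laplace variables, with scales $\sigma\asymp H$ and $\sigma(1+O(\gamma))$. Truncation to $[-1,2]$ removes mass at most $e^{-c/H}=O(H)$.

Let $\Psi+1/2$ be the standard Laplace distribution function. Then $\Psi$ is odd and Lipschitz, so
$$f(b)+f(Tb)=\Psi(-u/\sigma)+\Psi(u/\sigma)+O(\gamma)=O(\gamma).$$
Using $\pi_0\le\pi$, the invariance of $\pi_0$, and (8), we conclude that
$$F_t(\eta(x))-\tfrac12=\int f\pi=\tfrac12\int(f+f\circ T)\,\pi_0+O(\Lambda^3\gamma)=O(\Lambda^3\gamma).\qquad\blacksquare$$

### A.6 The Proof of Theorem 2

By (1), $h\le n^{-c}$. Also $h^{2-2\beta}\le n^{2/5}$. So for large $n$ we have $h\le\Lambda^{-4}$, the size $t^*$ exists, and $t^*\ge\frac12\Lambda^{-14}h^{2-2\beta}$.

**Leaf width.** Let $t\le t^*$, so that $\tau\le\Lambda^{-2}h^{1-\beta}$. Put $N=n\omega h^s$. Then $N\ge h^{-2\beta}/\Lambda$, which gives
$$\frac{\tau\sqrt N}{Nh}\le\Lambda^{-3/2},\qquad\frac{\tau^2}{Nh}\le\Lambda^{-3}.$$
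If $\delta>0$, then $N\epsilon\ge h^{-\beta}/\Lambda$, so $\tau/(\epsilon Nh)\le\Lambda^{-1}$. If $\delta=0$, then $N\epsilon\ge h^{1-2\beta}/\Lambda$, so $\tau^2/(\epsilon Nh)\le\Lambda^{-3}$.

In both cases $\lambda(N)\le Nh$. Thus $\psi(h)\ge1$ and $H_t\le h$. Lemma 4 now gives
$$|F_t(\eta(x))-1/2|\le C\Lambda^6h^{\beta-1}\le C/(\Lambda\sqrt t).\tag{9}$$

**Spread of a tree.** On a typical branch, the leaf value is a truncated Laplace variable with center $\eta(x)+O(H_t)$ and scale $\asymp H_t$. So there is an interval $I_t=[\eta(x)-CH_t,\eta(x)+CH_t]$ that has probability at least $0.95$ under $F_t$, and on which $F_t$ has density at least $c/H_t$.

**Part (a).** Let $\mathbb F_t$ be the empirical distribution function of the $t$ actual predictions. Apply the Dvoretzky–Kiefer–Wolfowitz inequality given the data, and then Lemma 2 with Pinsker's inequality. With probability at least $1-2n^{-2}$, for all $t\in\mathcal T$,
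$$\|\mathbb F_t-F_t\|_\infty\le\frac{\Lambda}{2\sqrt t}+\frac C{\Lambda^2\sqrt t}\le\frac{0.55\Lambda}{\sqrt t}.$$

On this event, (9) shows that $\eta(x)\in J_t$ for every $t\le t^*$. At the endpoints of $J_t$, the function $F_t$ is within $1.6\Lambda/\sqrt t\le0.4$ of $1/2$. The endpoints therefore lie in $I_t$, and the density bound gives $|J_t|\le C\Lambda H_t/\sqrt t$.

The intervals up to $t^*$ have the common point $\eta(x)$, so $\hat\eta(x)\in J_{t^*}$. Hence
$$|\hat\eta(x)-\eta(x)|\le|J_{t^*}|\le C\Lambda h/\sqrt{t^*}\le C\Lambda^8h^\beta.$$

**Part (b).** Let $W$ be the number of predictions that are at most $\eta(x)$. By Lemma 2, the law of $W$ is within total variation $O(\Lambda^{-2})$ of $\mathrm{Bin}(t,F_t(\eta(x)))$. By (9) and Pinsker's inequality, the latter is within $O(1/\Lambda)$ of $\mathrm{Bin}(t,1/2)$.

Up to a null event, the interval covers $\eta(x)$ exactly when $k\le W\le t-k$. Under $\mathrm{Bin}(t,1/2)$ this has probability $1-\alpha+O(t^{-1/2})$, and $t\ge16\Lambda^2$. For large $n$ the interval is contained in $J_t$, which gives the length bound. ∎

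### A.7 The Proof of Theorem 3

We use Le Cam's two-point method, together with the coupling argument for private algorithms (see [28]).

Let $r=\max\{n^{-1/(2\beta+s)},(n\epsilon)^{-1/(\beta+s)}\}\le1$. Let $\chi:\mathbb R^s\to[0,1]$ be smooth and supported in $[-1,1]^s$, with $\chi(0)=1$. Take $X$ uniform, and binary labels with mean
$$\eta_0(y)=\frac12+\frac1{4s}\sum_{j\in S}(y_j-x_j)\qquad\text{or}\qquad\eta_1(y)=\eta_0(y)+ar^\beta\chi\Big(\frac{y-x_S}r\Big).$$
For a small constant $a$, both functions take values in $[1/4,7/8]$, satisfy (R3), and have relevant partial derivatives at least $1/(8s)$. By Proposition 1(a), $x$ is regular for both.

If $r=n^{-1/(2\beta+s)}$, the divergence between the laws of the two samples is at most $Cna^2r^{2\beta+s}=Ca^2$.

Otherwise $n\epsilon r^{\beta+s}=1$. Couple the samples with equal covariates, so that the expected number of differing labels is at most $2^sanr^{\beta+s}$. Changing one record changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. So the two output laws are within $3\cdot2^sa$.

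In either case, a small $a$ makes the total variation at most $1/2$. Since $\eta_1(x)-\eta_0(x)=ar^\beta$, under one of the two distributions the error is at least $ar^\beta/2$ with probability at least $1/4$. ∎

### A.8 The Proof of Theorem 4

Hold all parameters at their values for the public sample size $n$. Add one record $(X,Y)$ to a node that has $N$ records. The sum inside $G(j,v)$ changes by
$$\frac N{N+1}(Y-\bar Y)\big(\mathbb I\{X_j\le v\}-\bar e\big),$$
where $\bar e$ is the previous fraction of records with $X_{ij}\le v$. This is at most one in absolute value, and the change is zero if $N=0$. The count changes by one, and $q$ by at most two. So Lemma 1 applies with $\Delta=2$.

By (3), the log-density of the pair $(j,v)$ changes by at most $4(B_1+B_2)/\lambda_0$. That of a leaf value changes by at most $12/\lambda_0$.

Given the earlier rounds, the boxes in a round are disjoint, and their candidate sets and the cap do not depend on the data. Adding a record therefore affects the draws at only one box. A replacement is a removal followed by an addition. So each round is purely private, with parameter at most
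$$8(B_1+B_2)/\lambda_0\le9\Lambda^2/\lambda_0.$$

The group of size $t$ uses at most $4\Lambda t$ rounds, and there are at most $\Lambda$ groups.

If $\delta=0$, then $\lambda_0=\Lambda^{10}t/\epsilon$. Property 1 gives a total of at most $36\epsilon/\Lambda^6\le\epsilon$.

If $\delta>0$, then $\lambda_0^2\ge\Lambda^{10}t/\epsilon^2$, so $\rho\le162\epsilon^2/\Lambda^4$. Since $\Lambda\ge\max\{12,\ln(1/\delta)\}$, Property 2 gives a total of at most $\rho+2\sqrt{\rho\Lambda}\le\epsilon$. ∎

### A.9 The Proof of Proposition 1

In both parts, take $\nu$ to be Lebesgue measure. Its mass is $g^{s-D}\in[1/\Lambda,1]$.

(a) For $j\notin S$, independence gives $\Gamma_j=0$. For $j\in S$, the derivative $\partial_j\eta$ has constant sign. So the means of $\eta$ on the two halves of a side of length $L_j$ differ by at least $4L_j/K$. This gives $\Gamma_j\ge L_j/K$, and (R4) follows.

(b) As $n\to\infty$, the cell $Q$ shrinks to $x$, so (R2) and (R3) hold eventually. On $Q$, the density is constant up to a factor $1+o(1)$, and $\nabla\eta=\nabla\eta(x)+o(1)$. Comparing with a linear function and a uniform law, we get
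$$\Gamma_j(A)=|\partial_j\eta(x)|\,L_j/8+o(\ell(A))$$
for every $j$, uniformly over the boxes in (R4). This implies (R4).

The set of numbers in $[0,1]$ within $g^{-3}$ of a multiple of $1/g$ has measure $O(g^{-2})$, which is summable over $g$. Since $g\le\Lambda$, the Borel–Cantelli lemma gives the claim about (R1). ∎

### A.10 The Proof of Proposition 2

Since $G\le2N$, the bound for $q/\lambda$ in Lemma 1 also holds for $G/\lambda$. So Lemma 2 remains true under (2). Lemma 3 does not use the split value density and also remains true.

Write $H=H_t$, and consider a typical population split at relative position $u$. Linearity gives $G(j,v)=4u(1-u)G_j$. By (6), and because $\sqrt N/\lambda(N)$ is increasing and $s\ge3$,
$$G_j/\lambda(N)\ge c\psi(\ell)\ge c(\ell/H)^{5/2}.$$
Hence $u-1/2$ is a symmetrically truncated Gaussian with variance parameter at most $C\Lambda^{-2}(H/\ell)^{5/2}$. Except with probability $O(1/n)$, every threshold on the branch is therefore within $CH\Lambda^{-1/2}(H/\ell)^{1/4}$ of the midpoint of its side.

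Volumes decrease geometrically and the relevant sides are comparable, so these displacements sum to $O(H/\sqrt\Lambda)$. Each threshold is thus within $o(H)$ of the point given by exact repeated bisection. All relevant sides are at least $cH$, so these points are multiples of a fixed power of two $\theta\asymp H$.

Take $x$ and $x'=x+(\theta/4)e_j$, with $j\in S$, such that $x_S$ and $x'_S$ lie in $[1/4,3/4]^s$ and in the central half of the same cube of the $\theta$-grid. Except with probability $O(1/n)$, the population leaf of $x$ contains $x'$. By Lemma 2 and $t=o(n)$, all $t$ actual trees put $x$ and $x'$ in the same leaf with probability $1-o(1)$.

On this event $\tilde\eta(x)=\tilde\eta(x')$, whereas $\eta(x')-\eta(x)=\theta/(8s)$. Such points $x$ fill a constant fraction of the cube, so $\mathbb E|\tilde\eta(X)-\eta(X)|\ge cH$. Finally, $\psi(H)=1$ implies $nH^{s+2}\ge1$ and $n\epsilon H^{s+1}\ge1$. ∎
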